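\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{problem}[definition]{Problem}
\newtheorem{coro}[definition]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{Which future prices may an insider know\\ in a market with delayed volatility?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{MSC(2020):} 34K50; 60G30; 60H07; 91G10; 94A17.

\paragraph{Keywords:} Stochastic delay equation, inside information, viable market, Jacod condition, mutual information, reconstruction property, derived set.

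\begin{abstract}
We consider a log-price $dX(t)=\mu(X(t-r))dt+\sigma(X(t-r))dB(t)$, where $\mu$ and $\sigma$ are bounded with all their derivatives, $\inf\sigma>0$ and $\sigma'$ does not vanish. An insider trades up to a time $T\geq r$ and knows the prices on a compact set $K$ of dates strictly after $T$. Without delay, such information always has finite value for logarithmic utility.
\vskip 0.2cm
We give a necessary and sufficient condition on $K$ for the value to be finite when there is delay. The condition is geometric, refines the Cantor--Bendixson derivative, and does not involve $\mu$ or $\sigma$. When it fails, the insider can compute a price in the trading period exactly.
\vskip 0.2cm
For example, if $T_0$ lies in the $k$-th delay period after $T$, $k\geq2$, then the prices at the dates $T_0+n^{-\alpha}$ have finite value if and only if $\alpha>1/(2^{k-1}-1)$. For the linear delay equation absorbed at zero, the same geometric condition is equivalent to the Jacod condition.
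\end{abstract}

\section{Introduction}
When the volatility of a price depends on a delayed value of that price, later fluctuations keep a record of earlier levels. Information dated after the end of trading may then contain exact information about the trading period itself.

An insider market is called viable if the insider's maximal expected logarithmic utility is finite. Pikovsky and Karatzas \cite{PK} showed that knowledge of $B(T)$ destroys viability. The insider's gain was identified with a mutual information in \cite{AIS,ADI}, and viability under other information flows is studied in \cite{DO2}. Draouil and \O ksendal \cite{DO} asked whether delay in the dynamics can restore viability, and found that in their market it does not. We ask when delay \emph{destroys} viability.

The closest result we know is the reconstruction property of Scheutzow \cite{Sch}, see also \cite[Section 1]{HMS}. If the diffusion coefficient is a positive, strictly increasing function of the delayed state, then a whole segment of the solution determines its past. We know of no earlier description of the smaller sets of dates from which a past value can be recovered. This paper contributes the following.
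\begin{itemize}
\item We attach to each compact set $K$ a sequence of sets $K^{[1]}\supset K^{[2]}\supset\cdots$, defined by distances alone. Under (A1) and (A2) below, a date $t\in K^{[j]}$ with $t>jr$ reveals the price at time $t-jr$. We prove that this is the only way in which viability can fail (Theorem \ref{main}). The criterion covers every compact set of dates after the horizon.
\item For regular sequences of dates we turn the criterion into a series test (Theorem \ref{seq}). For the dates $T_0+n^{-\alpha}$ the critical exponents are $1,\frac13,\frac17,\dots$ in the second, third, fourth, \dots\ delay period. The test also finds the critical logarithmic corrections.
\end{itemize}

Here is the precise setting. Let $B$ be a Brownian motion with augmented filtration $\mathbb F=\{\F_t\}$, let $r>0$, and let $\xi$ be continuous and deterministic. The interest rate is zero, and the risky asset has price $e^{X(t)}$, where
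\begin{equation}\label{sdde}
\begin{cases}
dX(t)=\mu(X(t-r))dt+\sigma(X(t-r))dB(t), & t\geq0,\\
X(t)=\xi(t), & -r\leq t\leq0.
\end{cases}
\end{equation}
This is a delayed Black--Scholes model of the type introduced in \cite{AHMP}. We use two assumptions.
\begin{itemize}
\item[(A1)] $\mu$ and $\sigma$ are smooth and bounded, all their derivatives are bounded, and $\inf\sigma>0$.
\item[(A2)] $\sigma'(y)\neq0$ for all $y$.
\end{itemize}
Assumption (A1) is in force in Sections 2--6, and (A2) is used only where stated.

Fix a horizon $T\geq r$ and a nonempty compact set $K\subset(T,\infty)$. The inside information and the insider's filtration $\mathbb H$ are given by
\[
Z=Z_K=(X(t))_{t\in K},\qquad \mathcal H_t=\F_t\vee\sigma(Z).
\]
We do not know in advance that $B$ is an $\mathbb H$-semimartingale. We therefore take as admissible portfolios the class $\mathcal A$ of step processes $\pi=\sum_i\pi_i1_{(t_i,t_{i+1}]}$, with $\pi_i$ bounded and $\mathcal H_{t_i}$-measurable. Here $\pi$ is the fraction of wealth held in the risky asset. Put $\sigma_t=\sigma(X(t-r))$ and $b_t=\mu(X(t-r))+\frac12\sigma_t^2$. With initial wealth $1$, the expected logarithm of terminal wealth is
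\[
U(\pi)=\E\Big[\int_0^T\big(\pi(t)b_t-\tfrac12\pi(t)^2\sigma_t^2\big)dt+\sum_i\pi_i\int_{t_i}^{t_{i+1}}\sigma_t\,dB(t)\Big].
\]
The market is \emph{viable} if $\sup_{\pi\in\mathcal A}U(\pi)<\infty$.

\begin{problem}\label{prob}
Find all compact sets $K\subset(T,\infty)$ for which the market is viable.
\end{problem}

If $r=0$, every $K$ is a solution. By the Markov property, $Z$ is then worth as much as the single value $X(\min K)$, whose worth is finite by the Gaussian bounds for transition densities.

The plan of the paper is as follows.
\begin{itemize}
\item Section 2 relates viability to mutual information and defines the sets $K^{[j]}$.
\item Section 3 compares \eqref{sdde} with a parametrised system without delay.
\item Sections 4 and 5 prove a sufficient and a necessary condition, which coincide.
\item Section 6 treats sequences of dates.
\item Section 7 treats the linear delay equation of \cite{DO}.
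\end{itemize}

\section{Mutual information and derived sets}

\subsection{The value of the inside information}
The mutual information $\I(\F_T;Z)$ is the relative entropy of the law of $(B|_{[0,T]},Z)$ with respect to the product of its marginals. The \emph{Jacod condition} \cite{Jac} on $[0,T]$ says that this law is absolutely continuous with respect to that product. Equivalently, it is absolutely continuous with respect to the product of Wiener measure and some $\sigma$-finite measure. The condition holds whenever $\I(\F_T;Z)<\infty$, and it makes $B$ an $\mathbb H$-semimartingale on $[0,T]$.

We use the following result from \cite{AIS,ADI}. Suppose that the conditional laws of $Z$ given $\F_t$, $t\le T$, are equivalent to the law of $Z$, and that $\I(\F_T;Z)<\infty$. Then there is an $\mathbb H$-predictable process $\Phi$ such that $B-\int\Phi\,dt$ is an $\mathbb H$-Brownian motion and $\frac12\E\int_0^T\Phi^2dt=\I(\F_T;Z)$.

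\begin{lemma}\label{value}
We have $\displaystyle\sup_{\pi\in\mathcal A}U(\pi)=\frac12\E\int_0^T\frac{b_t^2}{\sigma_t^2}dt+\I(\F_T;Z)$.
\end{lemma}
\dproof
Suppose first that $K$ is finite. Given the past, an increment of $X$ over a time at most $r$ is a nondegenerate Gaussian variable. By successive conditioning, all the conditional laws above are equivalent to Lebesgue measure. Also $\I(\F_T;Z)<\infty$ by Theorem \ref{suff}, whose proof does not use this lemma. Hence
\[
U(\pi)=\E\int_0^T\big\{\pi\sigma_t(b_t/\sigma_t+\Phi_t)-\tfrac12\pi^2\sigma_t^2\big\}dt .
\]
Step processes are dense among the square integrable predictable processes, so the supremum is $\frac12\E\int_0^T(b_t/\sigma_t+\Phi_t)^2dt$. The cross term vanishes, because $\int (b_t/\sigma_t)dB$ and $\int(b_t/\sigma_t)(dB-\Phi\,dt)$ both have mean zero.

For general $K$, take increasing finite sets $F_n$ with union dense in $K$. Then $\I(\F_T;Z_{F_n})\uparrow\I(\F_T;Z)$. Moreover $\E[\pi_i|\F_{t_i}\vee\sigma(Z_{F_n})]\to\pi_i$ boundedly, so the suprema of $U$ converge as well.
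\fproof

\subsection{Energy, cells and the sets $K^{[j]}$}
For a finite set $F=\{t_1<\dots<t_m\}$, put $R_i(F)=t_{m+1-i}-t_i$ if $i\leq m/2$, and $R_i(F)=0$ otherwise. Define the \emph{energy} of $F$ by
\[
\En(F)=\sum_{i\geq1}i\,R_i(F)^2 .
\]
Since $R_{i+1}(F\cup\{t\})\leq R_i(F)$, we have
\begin{equation}\label{en}
\En(F)\leq m^2(\operatorname{diam}F)^2,\qquad
\En(F\cup\{t\})\leq \operatorname{diam}(F\cup\{t\})^2+2\En(F).
\end{equation}
Intervals are called non-overlapping if their interiors are disjoint.

\begin{definition}\label{cells}
A \emph{$1$-cell} of $K$ is an interval $[s,t]$ with $s<t$ in $K$. A \emph{$(j+1)$-cell} is the convex hull of finitely many non-overlapping $j$-cells whose left endpoints form a set of energy at least $1$.

We denote by $K^{[j]}$ the set of points every neighbourhood of which contains arbitrarily large families of non-overlapping $j$-cells.
\end{definition}

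It will turn out that a $j$-cell near $t$ supplies one noisy measurement of $X(t-jr)$. The energy is modelled on the Hilbert--Schmidt norm in the Feldman--H\'ajek theorem \cite{Bog}, which decides whether independent Gaussian measurements of a Brownian path determine its variance.

The sets $K^{[j]}$ are compact and decrease in $j$, and $K^{[1]}$ is the set of accumulation points of $K$. Our criterion is
\begin{equation}\label{crit}
K^{[j]}\cap(T,T+jr]=\emptyset\quad\text{for all }j\geq1.
\end{equation}

\begin{lemma}\label{CB}
Every accumulation point of $K^{[j]}$ belongs to $K^{[j+1]}$. Hence $K^{[j]}$ contains the $j$-th Cantor--Bendixson derivative of $K$, and \eqref{crit} implies that $K$ is countable.
\end{lemma}
\dproof
Suppose that an open interval contains two points $s<t$ of $K^{[j]}$. Choose in it $n$ non-overlapping $j$-cells within $(t-s)/4$ of each of these points. The $2n$ left endpoints have $R_i\geq(t-s)/2$ for $i\leq n$. Taking $n$ large, we see that the interval contains a $(j+1)$-cell. Each neighbourhood of an accumulation point of $K^{[j]}$ contains infinitely many disjoint intervals of this kind. Finally, \eqref{crit} gives $K^{[j]}=\emptyset$ for large $j$, so $K$ has no nonempty perfect subset.
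\fproof

\section{Reduction to a parametrised system without delay}
Fix $k\geq1$, $0<a<b<r$ and $\tau\geq r-a$. Define the \emph{layers}
\[
X^j(u)=X(\tau+(j-1)r+u),\qquad u\in[a,b],\quad 0\leq j\leq k .
\]
Then $X^0$ is $\F_\tau$-measurable and
\begin{equation}\label{sys}
dX^j(u)=\mu(X^{j-1}(u))du+\sigma(X^{j-1}(u))dW^j(u),\quad X^j(a)=x_j,\qquad1\leq j\leq k,
\end{equation}
where the $W^j$ are increments of $B$ over disjoint intervals, with $W^j(a)=0$.

The initial values $x_j$ depend on the noise in the preceding layers. We replace them by a parameter. For $x\in\mathbb R^k$, let $Q_x$ be the law of $(B|_{[0,\tau]},X^1,\dots,X^k)$ when \eqref{sys} is started at $x$ and driven by independent Brownian motions $W^j$, independent of $\F_\tau$. Write $x_0=y_0=X(\tau)$, and $y_j=X^j(b)$ for $j\geq1$.

\begin{lemma}\label{dom}
There are constants $C,C',c,c'>0$ such that, with
\[
\Theta=C\exp\Big(-c\sum_{j=1}^k(x_j-y_{j-1})^2\Big),
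\]
the true law of $(B|_{[0,\tau]},X^1,\dots,X^k)$ is at most the measure $\int_{\mathbb R^k}\Theta\,Q_x\,dx$, and
\begin{equation}\label{theta}
\E_{Q_x}[\Theta^2|\F_\tau]^{1/2}\leq C'\exp\Big(-c'\sum_{j=1}^k(x_j-x_{j-1})^2\Big).
\end{equation}
\end{lemma}
\dproof
Follow $X$ forward from time $\tau$. The time between the values $y_{j-1}$ and $x_j$ is $a$ or $r-(b-a)$, and both lie in $(0,r)$. Given the past, $x_j-y_{j-1}$ is therefore Gaussian, with bounded mean and with variance bounded above and away from zero. Given the past up to the value $x_j$, the law of $X^j$ is the one prescribed by \eqref{sys}. Multiplying these conditional laws proves the first claim.

For $0<c'\leq c/2$ we have
\[
-c(x_j-y_{j-1})^2\leq-c'(x_j-x_{j-1})^2+2c'(y_{j-1}-x_{j-1})^2 .
\]
Under $Q_x$, given the preceding layers, $y_j-x_j$ is Gaussian with bounded mean and variance. Hence \eqref{theta} holds for small $c'$.
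\fproof

We shall often use Burkholder's inequality in the form
\begin{equation}\label{burk}
\Big\|\sum_iM_i\Big\|_p^2\leq C_p\sum_i\|M_i\|_p^2,\qquad p\geq2,
\end{equation}
for martingale differences $M_i$.

\section{A sufficient condition for viability}
To bound the mutual information we give the insider more data, namely the values of each layer $X^j$ on a partition $\Pi_j$ of $[a,b]$. We then show that the total information is controlled by the size of the coarsest partition $\Pi_1$.

\subsection{Nested partitions}
For a compact interval $J$, put $d_J(t)=\operatorname{dist}(t,\mathbb R\setminus J)$. For a finite set $\Pi$, put
\[
\|\Pi\|_J^2=\sum_{s,t\in\Pi}\big(d_J(s)\wedge d_J(t)\big)^2=\int_0^\infty2u\,\big(\#\{t\in\Pi:d_J(t)>u\}\big)^2du .
\]
This quantity increases with $J$, and $\|\Pi\cup\Pi'\|_J\leq\|\Pi\|_J+\|\Pi'\|_J$. An \emph{interval of $\Pi$} is a closed interval between two consecutive points of $\Pi$.

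\begin{lemma}\label{part}
Let $F\subset[a,b]$ be finite, and suppose that every family of non-overlapping $l$-cells of $F$ has at most $N$ members. Then there are sets
\[
\{a,b\}\subset\Pi_1\subset\dots\subset\Pi_l=F\cup\{a,b\}
\]
such that $\#\Pi_1\leq2N+5$ and $\|\Pi_{j+1}\|_J\leq C$ for every interval $J$ of $\Pi_j$, $j<l$. The constant $C$ depends only on $r$.
\end{lemma}
\dproof
We may assume $\#F\geq2$. Put $\Gamma_1=\Gamma_1^+=F$. Suppose that all intervals of $\Gamma_j$, except possibly the last, are $j$-cells. Collect them into groups from left to right, closing a group as soon as the left endpoints of its intervals have energy at least $1$. Any remaining intervals form a last group. Let $\Gamma_{j+1}$ be the set of endpoints of the groups. All its intervals, except possibly the last, are $(j+1)$-cells.

Let $t_1<\dots<t_m$ be the points of $\Gamma_j$ in one group. Without the last two points they have energy less than $1$, so by \eqref{en} their energy is at most $3r^2+4$. Add the median $t_{\lceil m/2\rceil}$ of each group to $\Gamma_{j+1}$, and call the result $\Gamma_{j+1}^+$. Thus $\Gamma^+_{j+1}\subset\Gamma_j\subset\Gamma_j^+$.

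An interval $J$ of $\Gamma_{j+1}^+$ has the median of its group as an endpoint. The points $t_i$ and $t_{m+1-i}$, $i\le m/2$, are within $R_i$ of this median. Hence at most $\nu(u)=\#\{i:R_i>u\}$ points of $\Gamma_j$ satisfy $d_J>u$. Between consecutive points of $\Gamma_j$ there is at most one further point of $\Gamma_j^+$. So at most $2\nu(u)+1$ points of $\Gamma_j^+$ satisfy $d_J>u$, and none do if $u\geq r$. Since
\[
\int_0^\infty2u\,\nu(u)^2du=\sum_i(2i-1)R_i^2\leq2(3r^2+4),
\]
we get $\|\Gamma_j^+\|_J\leq C$. Take $\Pi_j=\Gamma^+_{l+1-j}\cup\{a,b\}$. As $\Gamma_l$ has at most $N+1$ intervals, $\#\Pi_1\leq2N+5$.
\fproof

\subsection{Uniform bounds for the scores}
Let $\{a,b\}\subset\Pi_1\subset\dots\subset\Pi_k\subset[a,b]$ be finite sets such that
\begin{equation}\label{light}
\|\Pi_{j+1}\|_J\leq L\quad\text{for all intervals $J$ of $\Pi_j$ and all $j<k$.}
\end{equation}
Let $J$ be an interval of $\Pi_j$, let $f\in C(J)$ and let $x=(x_j,\dots,x_k)$. Run the equations $j,\dots,k$ of \eqref{sys} on $J$, with $X^{j-1}=f$ and initial value $x$. The \emph{output} consists of the values $X^l(t)$ for $j\leq l\leq k$ and $t\in\Pi_l\cap J$, the left endpoint excluded. Denote its law by $P_J^{f,x}$, and write $\nabla$ for the Fr\'echet derivative in $f$.

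\begin{proposition}\label{score}
The map $f\mapsto P_J^{f,x}$ is infinitely differentiable in total variation. For $n\geq1$, the measure $\nabla^nP_J^{f,x}[\phi_1,\dots,\phi_n]$ has a density $\mathsf s_n[\phi_1,\dots,\phi_n]$ with respect to $P_J^{f,x}$, and
\[
\big\|\mathsf s_n[\phi_1,\dots,\phi_n]\big\|_{L^p(P_J^{f,x})}\leq C\prod_{i=1}^n\|\phi_i\|_\infty,\qquad p<\infty .
\]
The constant $C$ depends only on $n,p,k,L,r,\mu,\sigma$.
\end{proposition}

We call the $\mathsf s_n$ \emph{scores}. They have mean zero, since the total mass of $P_J^{f,x}$ is constant. The point of the proposition is that $C$ does not depend on the number of observations. Derivatives of all orders are needed because each layer doubles the order.

\medskip
\dproof
It suffices to show that, for bounded Borel $\varphi$, the map $f\mapsto P_J^{f,x}\varphi$ is smooth and
\begin{equation}\label{dual}
\big|\nabla^n(P_J^{f,x}\varphi)[\phi_1,\dots,\phi_n]\big|\leq C_{n,q}\|\varphi\|_{L^q(P_J^{f,x})}\quad\text{for } q>1,\ \|\phi_i\|_\infty\leq1 .
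\end{equation}
Taylor's formula then gives smoothness in total variation, and duality gives the scores. We use downward induction on $j$.

\medskip\noindent
\emph{Step 1: the endpoint.} Put $V(s,t)=\int_s^t\sigma^2(f(u))du$ and $M(s,t)=\int_s^t\mu(f(u))du$. Let $V$ and $M$ denote the same integrals over $J$, and let $|J|^{1/2}\zeta$ be the increment of $X^j$ over $J$. Then $\zeta$ is Gaussian with mean $M/|J|^{1/2}$ and variance $V/|J|$. Both are bounded with all their derivatives in $f$, and the variance is bounded away from zero. So each derivative of the density $\gamma_f(\zeta)$ equals $\gamma_f(\zeta)$ times a polynomial in $\zeta$ with bounded coefficients. This proves \eqref{dual} for $j=k$.

\medskip\noindent
\emph{Step 2: the bridge.} Let $j<k$. Write $\Pi_{j+1}\cap J=\{t_0<\dots<t_m\}$, $I_i=[t_{i-1},t_i]$ and $d_i=\max_{I_i}d_J$. The number of $i$ with $d_i>u$ is at most $1+\#\{t\in\Pi_{j+1}:d_J(t)>u\}$, and it is zero for $u\geq|J|/2$. Integrating against $2u\,du$, and using \eqref{light} and the Cauchy--Schwarz inequality, we get
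\begin{equation}\label{sums}
\sum_{i,i'}(d_i\wedge d_{i'})^2\leq C,\qquad\sum_id_i^2\leq C|J| .
\end{equation}
Given $\zeta$, the process $X^j$ is Gaussian with mean and covariance
\[
\mathsf m(t)=x_j+M(t_0,t)+\frac{V(t_0,t)}{V}\big(|J|^{1/2}\zeta-M\big),\qquad
\mathsf c(s,t)=\frac{V(t_0,s)V(t,t_m)}{V}\quad(s\leq t).
\]
We regard covariance kernels as elements of the projective tensor product of $C(J)$ with itself, on which bounded bilinear forms act. Let $\dot{\mathsf m}$ and $\dot{\mathsf c}$ be derivatives in $f$ of any positive order, in directions of norm at most $1$. With constants depending on the order, we claim:
\begin{enumerate}
\item[(i)] $\sup_{I_i}|\dot{\mathsf m}|\leq C(1+|\zeta|)\,d_i\,|J|^{-1/2}$.
\item[(ii)] On $\{s\leq t\}$, the kernel $\dot{\mathsf c}$ is a sum of boundedly many products $g(s)\tilde g(t)$, each with $\sup_{I_i}|g|\,\sup_{I_{i'}}|\tilde g|\leq C(d_i\wedge d_{i'})$ for $i<i'$.
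\item[(iii)] The restriction of $\dot{\mathsf c}$ to $I_i\times I_i$ has projective norm at most $Cd_i$.
\end{enumerate}
For (i), note that $\dot{\mathsf m}$ vanishes at both ends of $J$ and has Lipschitz constant at most $C(1+|\zeta|)|J|^{-1/2}$.

For (ii), Leibniz' rule gives products with $|g(s)|\leq C(s-t_0)$ and $|\tilde g(t)|\leq C(t_m-t)/|J|$. For $s\leq t$ we have $(s-t_0)(t_m-t)/|J|\leq d_J(s)\wedge d_J(t)$.

For (iii), the interval $I_i$ lies within $2d_i$ of one end of $J$, which by symmetry we take to be $t_0$. Write $\mathsf c(s,t)=V(t_0,s\wedge t)-V(t_0,s)V(t_0,t)/V$. The derivatives of the second term are sums of products of norm at most $Cd_i^2/|J|\le Cd_i$. Those of the first term have the form
\[
\int_{t_0}^{s\wedge t}v(u)du=\E[Y_+(s)Y_+(t)]-\E[Y_-(s)Y_-(t)],\qquad Y_\pm=\int_{t_0}^{\cdot}\sqrt{v^\pm}\,dW,
\]
with $v$ bounded. By Doob's inequality, their projective norm on $I_i\times I_i$ is at most $8d_i\|v\|_\infty$. The same representation on all of $J$ shows that $f\mapsto\mathsf c$ is smooth in the projective norm.

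\medskip\noindent
\emph{Step 3: differentiation.} Let $G_\zeta(y)$ be the expectation of $\varphi$ when the output of layer $j$ is fixed by $\zeta$ and the layers $j+1,\dots,k$ are driven by the path $y\in C(J)$. Then
\[
P_J^{f,x}\varphi=\int\gamma_f(\zeta)\,\E[G_\zeta(X^j)|\zeta]\,d\zeta .
\]
The function $G_\zeta$ is obtained by composing the kernels $P^{y,\cdot}_{I_1},\dots,P^{y,\cdot}_{I_m}$, because the output on each $I_i$ contains the initial value for the next interval. By the induction hypothesis, $G_\zeta$ is smooth with bounded derivatives.

For such a function $G$ and a Gaussian element $Y$ of $C(J)$, the standard Gaussian interpolation formula says that the derivative of $\E G(Y)$ with respect to the mean and covariance is
\[
\E\,\nabla G(Y)[\dot{\mathsf m}]+\tfrac12\E\,\nabla^2G(Y)[\dot{\mathsf c}].
\]
Iterating this formula, we write the derivative in \eqref{dual} as a sum of boundedly many terms
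\begin{equation}\label{term}
\E\Big[\mathsf p(\zeta)\,\nabla^hG_\zeta(X^j)[\kappa_1\otimes\dots\otimes\kappa_e]\Big],\qquad e\leq n,\quad h\leq2n .
\end{equation}
Here $\mathsf p$ is a polynomial with bounded degree and coefficients. Each factor $\kappa$ is either some $\dot{\mathsf m}$, which fills one of the $h$ arguments, or some $\dot{\mathsf c}$, which fills two.

\medskip\noindent
\emph{Step 4: a martingale estimate.} Condition on the path $X^j$. By Leibniz' rule for the composition of kernels, the derivative of $G_\zeta$ in \eqref{term} is the conditional expectation of $\varphi\Sigma$. Here $\Sigma$ is a sum over all assignments of the $h$ arguments to the intervals $I_1,\dots,I_m$, and each summand is the product of the scores of the occupied intervals, applied to $\kappa_1\otimes\dots\otimes\kappa_e$. If $h=0$, then $\Sigma=1$.

An assignment consists of an ordered partition $(\mathcal B_1,\dots,\mathcal B_w)$ of the arguments and indices $i_1<\dots<i_w$, with $\mathcal B_\ell$ sent to $I_{i_\ell}$. Fix the ordered partition. Expand by (ii) every factor $\dot{\mathsf c}$ whose two arguments lie in different blocks. In this way $\Sigma$ becomes a sum of boundedly many expressions
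\[
\Sigma'=\sum_{i_1<\dots<i_w}M^1_{i_1}\cdots M^w_{i_w},
\]
where $M_i^\ell$ is the score of $I_i$ of order $\#\mathcal B_\ell$, applied to the factors in $\mathcal B_\ell$. Let $c_i^\ell$ be the product of the norms of these factors on $I_i$. By the induction hypothesis, given the outputs on $I_1,\dots,I_{i-1}$, the variable $M_i^\ell$ has mean zero and $L^p$-norm at most $Cc_i^\ell$. Applying \eqref{burk} $w$ times gives
\[
\|\Sigma'\|_p^2\leq C\sum_{i_1<\dots<i_w}\big(c^1_{i_1}\cdots c^w_{i_w}\big)^2 .
\]
By (ii) and (iii), a covariance factor with its arguments in $I_i$ and $I_{i'}$ contributes at most $C(d_i\wedge d_{i'})$ to the product, whether or not $i=i'$. A mean factor contributes at most the bound in (i). After inserting these bounds, we enlarge the sum to all assignments. It then factorises over $\kappa_1,\dots,\kappa_e$, and \eqref{sums} yields
\[
\E\big[|\Sigma|^p\,\big|\,X^j\big]^{1/p}\leq C(1+|\zeta|)^n .
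\]
The term \eqref{term} equals $\E[\varphi\,\mathsf p(\zeta)\Sigma]$, so H\"older's inequality proves \eqref{dual}.
\fproof

\subsection{Finiteness of the mutual information}
Let $D_t$ denote the Malliavin derivative. The logarithmic Sobolev inequality of Gross \cite{Gr} states that, for a positive $\F_\tau$-measurable $\Psi\in\mathbb D^{1,2}$,
\begin{equation}\label{lsi}
\operatorname{Ent}\Psi:=\E\Big[\Psi\ln\frac{\Psi}{\E\Psi}\Big]\leq\frac12\E\int_0^\tau\frac{(D_t\Psi)^2}{\Psi}dt .
\end{equation}

\begin{theorem}{[Sufficient condition]}\label{suff}\\
Assume (A1) and \eqref{crit}. Then $\I(\F_T;Z)<\infty$.
\end{theorem}
\dproof
\emph{Step 1: choice of the partitions.} Choose $k$ with $K\subset(T,T+kr]$. The sets $K^{[l]}$ are compact, and $K$ is countable by Lemma \ref{CB}. Hence there is $\tau\in(T,\min K)$ such that
\[
K\cap(\tau+r\mathbb Z)=\emptyset,\qquad K^{[l]}\cap(\tau,\tau+lr]=\emptyset\quad(l\leq k).
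\]
The sets $K_l=\{u\in(0,r):\tau+(l-1)r+u\in K\}$ are compact, lie in a common interval $[a,b]\subset(0,r)$, and satisfy $K_l^{[l]}=\emptyset$.

Cover $[a,b]$ by finitely many open intervals, each containing only boundedly many non-overlapping $l$-cells of $K_l$. Every sufficiently short cell lies in one of them, and only boundedly many longer cells fit in $[a,b]$. So there is $N$ such that, for all $l\le k$, a family of non-overlapping $l$-cells of $K_l$ has at most $N$ members.

Let $F\subset K$ be finite, with corresponding pieces $F_l\subset K_l$. It suffices to bound $\I(\F_\tau;Z_F)$ uniformly in $F$. Lemma \ref{part} gives partitions $\Pi_1^l\subset\dots\subset\Pi^l_l$ for $F_l$. Put $\Pi_j^l=\Pi_l^l$ for $j>l$, and $\Pi_j=\bigcup_{l\leq k}\Pi_j^l$. Each interval of $\Pi_j$ lies in an interval of every $\Pi_j^l$. By monotonicity and subadditivity of $\|\cdot\|_J$, condition \eqref{light} holds with $L$ depending only on $k$ and $r$. Moreover $F_l\subset\Pi_l$ and $\#\Pi_1\leq k(2N+5)$.

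\medskip\noindent
\emph{Step 2: a Fisher information bound.} Let $f\in C([\tau-r,\tau])$ stand for the path of $X$ on this interval. It determines $X^0$ and $y_0=f(\tau)$. Let $P^{f,x}$ be the law under $Q_x$, given $f$, of the whole output on $[a,b]$. This law is a composition of at most $k(2N+5)$ kernels from Proposition \ref{score}. Its first score therefore satisfies $\|\mathsf s_1[\phi]\|_4\leq C\|\phi\|_\infty$, with $C$ independent of $F$, $f$ and $x$.

Let $(E_i)$ be a finite Borel partition of $\mathbb R^F$ into sets of positive Lebesgue measure. Put
\[
\Psi_i(f)=\int_{\mathbb R^k}P^{f,x}\big(\Theta\,1_{\{Z_F\in E_i\}}\big)dx>0 .
\]
By \eqref{theta} and Proposition \ref{score}, these functions are $C^1$ with bounded derivatives, and $\sum_i\Psi_i\leq C$. Using the Cauchy--Schwarz inequality twice, and then \eqref{theta}, we obtain
\begin{equation}\label{fisher}
\sum_i\frac{(\nabla\Psi_i(f)[\phi])^2}{\Psi_i(f)}
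\leq\int P^{f,x}\Big(\Theta\,\big\{\mathsf s_1[\phi]+2c(x_1-y_0)\phi(\tau)\big\}^2\Big)dx\leq C\|\phi\|_\infty^2 .
\end{equation}
Each $\nabla\Psi_i(f)$ is a finite signed measure on $[\tau-r,\tau]$. Hence the bound by $C\|\phi\|_\infty^2$ extends to bounded Borel $\phi$.

\medskip\noindent
\emph{Step 3: the entropy.} For $s\geq t$, the process $D_tX(s)$ solves the linearisation of \eqref{sdde}, started at $\sigma(X(t-r))$. The coefficients of this equation are bounded, so $\E\sup_{s\leq\tau}|D_tX(s)|^2\leq C$. From now on write $\Psi_i$ for $\Psi_i(X)$. The chain rule gives $D_t\Psi_i=\nabla\Psi_i(X)[D_tX]$. Thus \eqref{lsi} and \eqref{fisher} imply $\sum_i\operatorname{Ent}\Psi_i\leq C$.

By Lemma \ref{dom}, $p_i:=P(Z_F\in E_i|\F_\tau)\leq\Psi_i$. Put $\Lambda=\sum_i\E\Psi_i\leq C$ and $q_i=\E\Psi_i/\Lambda$. Then
\begin{align*}
\sum_i\E\Big[p_i\ln\frac{p_i}{\E p_i}\Big]&\leq\sum_i\E\Big[p_i\ln\frac{p_i}{q_i}\Big]
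\leq\ln\Lambda+\sum_i\E\Big[\Psi_i\ln^+\frac{\Psi_i}{\E\Psi_i}\Big]\\
&\leq\ln\Lambda+\frac{\Lambda}{e}+\sum_i\operatorname{Ent}\Psi_i\leq C .
\end{align*}
The constant depends neither on $(E_i)$ nor on $F$. Taking the supremum over both gives $\I(\F_T;Z)\leq\I(\F_\tau;Z)<\infty$.
\fproof

\section{A necessary condition for viability}
Let $t^*\in K^{[k]}$, and suppose that $s^*=t^*-kr>0$. We shall recover $X(s^*)$ from $Z$. The basic idea, forming quadratic statistics from local volatility estimates, comes from the estimation of volatility of volatility, see e.g.\ \cite{Vet}. Here it must work for arbitrary dates, and its error bounds must survive iteration.

Apply Section 3 with $\tau=s^*+r/2$ and a small interval $[a,b]$ centred at $r/2$. Then $X^0(r/2)=X(s^*)$ and $X^k(r/2)=X(t^*)$. In this section, cells are those of the set $(K-t^*+r/2)\cap[a,b]$, on which $X^k$ is observed.

Fix a compact interval $\Delta$ on which $\sigma'\neq0$. Let $\Omega_\Delta$ be the event that $X^0,\dots,X^{k-1}$ stay in $\Delta$. We work under $Q_x$. We write $Y=O(\epsilon)$ if $\|Y\|_p\leq C_p\epsilon$ for all $p<\infty$, with constants independent of $x$ and of the cells. We write $Y=O_\Delta(\epsilon)$ if $Y1_{\Omega_\Delta}=O(\epsilon)$. All layers, including $X^0$, satisfy $X^l(t)-X^l(s)=O(|t-s|^{1/2})$.

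For $1\leq j\leq k$, put $A_j(u)=\sigma^2(X^{k-j}(u))$ and
\[
\G_u^j=\F_\tau\vee\sigma(W^l:l\leq k-j)\vee\sigma(W^l(v):l>k-j,\ v\leq u).
\]
The whole path of $A_j$ is $\G^j_a$-measurable. Also $\G^{j+1}_u\subset\G_u^j$, and every layer is adapted to $\G^k$.

\begin{lemma}\label{est}
For each $j\leq k$ and each $j$-cell $I=[s,t]$, there is a function $\hat A_I$ of $Z$, not depending on $x$, such that
\[
\hat A_I=A_j(s)+\eta_I+\rho_I,\qquad\eta_I=O(1),\qquad\rho_I=O_\Delta(|I|^{1/2}),
\]
where $\eta_I$ is $\G_t^k$-measurable and $\E_{Q_x}[\eta_I|\G_s^j]=0$.
\end{lemma}
\dproof
For $j=1$, take
\[
\hat A_I=\frac{(X^k(t)-X^k(s))^2}{t-s},\qquad\eta_I=A_1(s)\Big(\frac{(W^k(t)-W^k(s))^2}{t-s}-1\Big).
\]
The claim follows from $X^k(t)-X^k(s)=\sigma(X^{k-1}(s))(W^k(t)-W^k(s))+O(t-s)$.

Now let $j<k$. Let $J=[s,t]$ be a $(j+1)$-cell, formed from $j$-cells $I_1,\dots,I_m$ with left endpoints $s=s_1<\dots<s_m$. If $|J|>1/5$, take $\hat A_J=\eta_J=0$. Otherwise keep only the shortest initial subfamily whose left endpoints have energy $\En\geq1$, and call its size $m$ again. By \eqref{en}, $\En\leq3$ and $m|J|\geq1$.

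\medskip\noindent
\emph{Step 1: the weights.} Let $N$ run through $1,2,4,\dots$. For numbers $z_1,\dots,z_m$, define
\[
\delta_Nz=\frac1N\sum_{N\leq i<2N,\ i\leq m/2}(z_{m+1-i}-z_i).
\]
Let $\ell_N$ be this quantity for $z_i=s_i$, so that $R_{2N}\leq\ell_N\leq R_N$. Put $\lambda=\sum_NN^2\ell_{2N}^2$. Since $R_i$ is nonincreasing,
\[
\sum_NN^2\ell_N^2\leq4\En\leq12,\qquad1\leq\En\leq\sum_N2N^2R_N^2\leq10|J|^2+32\lambda .
\]
Thus $\lambda\geq1/64$ and $\ell_N\leq C/N$. The weights $w_N=N^2\ell_{2N}/\lambda$ satisfy
\begin{equation}\label{w}
\sum_Nw_N\ell_{2N}=1,\qquad\sum_Nw_N\ell_N\leq C,\qquad\sum_N\frac{w_N^2}{N^2}\leq C .
\end{equation}

\medskip\noindent
\emph{Step 2: a quadratic statistic.} Apply $\delta_N$ to the sequences $\hat A_{I_i}$, $A_j(s_i)$, $\eta_{I_i}$, $\rho_{I_i}$ and $W^{k-j}(s_i)$. Denote the results by $\delta_N\hat A$, $\delta_NA$, $\delta_N\eta$, $\delta_N\rho$ and $\delta_NW$. Put
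\[
H=\sum_Nw_N\,\delta_N\hat A\;\delta_{2N}\hat A,\qquad v=(\sigma^2)'(X^{k-j}(s))\,\sigma(X^{k-j-1}(s)).
\]
By It\^o's formula, for $u<u'$ in $J$,
\[
A_j(u')-A_j(u)=v\big(W^{k-j}(u')-W^{k-j}(u)\big)+O\big(|J|^{1/2}(u'-u)^{1/2}\big).
\]
Averaging gives
\begin{equation}\label{signal}
\delta_NA=v\,\delta_NW+O(|J|^{1/2}\ell_N^{1/2}),\qquad\delta_NW=O(\ell_N^{1/2}),\qquad\delta_NA=O(N^{-1/2}).
\end{equation}
The $\eta_{I_i}$ are martingale differences for $\G^j$, so $\delta_N\eta=O(N^{-1/2})$ by \eqref{burk}. Let $L_N$ be the total length of the cells used in $\delta_N$. Then $\delta_N\rho=O_\Delta((L_N/N)^{1/2})$. Different values of $N$ use different cells, so $\sum_NL_N\leq|J|$. We split $H$ into three parts.

(a) The terms containing $\rho$. By \eqref{w} and the Cauchy--Schwarz inequality, they add up to
\[
O_\Delta\Big(\sum_N\frac{w_N}{N}\big(L_N^{1/2}+L_{2N}^{1/2}\big)\Big)=O_\Delta(|J|^{1/2}).
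\]

(b) The terms containing only $A$. The intervals $[s_i,s_{m+1-i}]$ are nested, so $\delta_NW\,\delta_{2N}W$ has mean $\ell_{2N}$. By \eqref{w} and \eqref{signal},
\[
\sum_Nw_N\,\delta_NA\,\delta_{2N}A=v^2+\eta'+O(|J|^{1/2}),\qquad
\eta'=v^2\sum_Nw_N(\delta_NW\,\delta_{2N}W-\ell_{2N})=O(1).
\]
The increments of $W^{k-j}$ after $s$ are independent of $\G_s^{j+1}$. Hence $\eta'$ is centred given $\G_s^{j+1}$.

(c) The remaining terms. Their sum is
\[
\eta''=\sum_Nw_N\big(\delta_NA\,\delta_{2N}\eta+\delta_N\eta\,\delta_{2N}A+\delta_N\eta\,\delta_{2N}\eta\big).
\]
The first two terms give linear forms in the $\eta_{I_i}$ with $\G_a^j$-measurable coefficients. The third gives a quadratic form with deterministic coefficients and no diagonal terms. So $\eta''$ is centred given $\G_s^j$, and hence given $\G_s^{j+1}$. At scale $N$, each linear form has at most $4N$ coefficients of size $O(w_NN^{-3/2})$. The quadratic form has at most $8N^2$ coefficients of absolute value $w_N/(2N^2)$. Applying \eqref{burk} once to the linear forms and twice to the quadratic form, we get $\|\eta''\|_p^2\leq C\sum_Nw_N^2/N^2\leq C$.

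Altogether, $H=v^2+\eta'+\eta''+O_\Delta(|J|^{1/2})$.

\medskip\noindent
\emph{Step 3: normalisation.} Choose a bounded Lipschitz function $\chi$ such that
\[
\chi(\sigma^2(y))\,\big((\sigma^2)'(y)\big)^2=1\quad\text{for }y\in\Delta.
\]
On $\Omega_\Delta$ we then have $\chi(A_j(s))v^2=A_{j+1}(s)$. Since $m^{-1/2}\leq|J|^{1/2}$, inequality \eqref{burk} gives
\[
\bar A:=\frac1m\sum_{i=1}^m\hat A_{I_i}=A_j(s)+O_\Delta(|J|^{1/2}).
\]
Therefore $\hat A_J=\chi(\bar A)H$ and $\eta_J=\chi(A_j(s))(\eta'+\eta'')$ have the required properties.
\fproof

\begin{theorem}{[Reconstruction]}\label{rec}\\
Assume (A1). Let $t^*\in K^{[k]}$ with $s^*=t^*-kr>0$, and let $\Delta$ be a compact interval on which $\sigma'\neq0$. Then there is a measurable function $\psi$ such that
\[
X(s^*)=\psi(Z)\quad\text{a.s. on }\{X(t)\in\Delta\text{ for all }t\in[0,t^*]\}.
\]
If (A2) also holds, then $X(s^*)$ is a.s.\ equal to a function of $Z$.
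\end{theorem}
\dproof
Choose $n$ non-overlapping $k$-cells within $1/n$ of $r/2$. By Lemma \ref{est} and \eqref{burk}, the average of their estimators is $\sigma^2(X(s^*))+O_\Delta(n^{-1/2})$ under every $Q_x$. By Lemma \ref{dom} and the Cauchy--Schwarz inequality, the error on $\Omega_\Delta$ tends to zero in $L^1$ under the true law as well. The event in the statement is contained in $\Omega_\Delta$. Pass to an a.s.\ convergent subsequence and invert $\sigma^2$ on $\Delta$. Under (A2), take $\Delta=[-R,R]$ and let $R\to\infty$ through the integers.
\fproof

We can now solve Problem \ref{prob}.

\begin{theorem}{[Characterisation of viability]}\label{main}\\
Assume (A1) and (A2). Let $T\geq r$, and let $K\subset(T,\infty)$ be compact. Then the following are equivalent:
\begin{enumerate}
\item The market is viable.
\item $Z$ satisfies the Jacod condition on $[0,T]$.
\item There is no $s\in(0,T]$ such that $X(s)$ is a.s.\ a function of $Z$.
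\item $K^{[j]}\cap(T,T+jr]=\emptyset$ for all $j\geq1$.
\end{enumerate}
In particular, viability does not depend on $\mu$, $\sigma$ or $\xi$, and it fails for every uncountable $K$.
\end{theorem}
\dproof
By Lemma \ref{value}, statement 1 is equivalent to $\I(\F_T;Z)<\infty$. So 1 implies 2, and 4 implies 1 by Theorem \ref{suff}.

For $s>0$ the law of $X(s)$ has no atoms. An event $\{X(s)=\psi(Z)\}$ with $s\in(0,T]$ is therefore null for the product of the marginals. So 2 implies 3.

Suppose that $t^*\in K^{[j]}\cap(T,T+jr]$, and let $k\leq j$ be the least integer with $t^*\leq T+kr$. Then $t^*\in K^{[k]}$ and $t^*-kr\in(T-r,T]\subset(0,T]$. By Theorem \ref{rec}, statement 3 fails. So 3 implies 4. The last assertion follows from Lemma \ref{CB}.
\fproof

\section{Inside information along a sequence of dates}
Let $t_n$ decrease strictly to $0$, and put $g_n=t_n-t_{n+1}$. Consider
\[
K=\{T_0\}\cup\{T_0+t_n:n\geq1\},\qquad T+(k-1)r<T_0\leq T+kr .
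\]
We call the sequence \emph{regular} if $t_{n+1}/t_n\to1$ and there is $C$ such that $g_n\leq Cg_{n'}$ whenever $1/4\leq t_n/t_{n'}\leq4$.

\begin{theorem}\label{seq}
Assume (A1), (A2) and $T\geq r$.
\begin{enumerate}
\item If $k=1$, the market is not viable.
\item If $k=2$, the market is viable if and only if $\sum_nnt_n^2<\infty$.
\item If $k\geq2$ and the sequence is regular, the market is viable if and only if
\begin{equation}\label{series}
\sum_nt_n^3\,g_n^{\,1-2^{3-k}}<\infty .
\end{equation}
\end{enumerate}
\end{theorem}
\dproof
The only accumulation point of $K$ is $T_0$. By Theorem \ref{main}, viability is equivalent to $T_0\notin K^{[k]}$. This proves 1. For the rest, translate $T_0$ to $0$. We use two facts.

(a) Points $s_1>\dots>s_m\geq0$ have energy at most $\sum_iis_i^2$.

(b) Suppose that there are non-overlapping $j$-cells with left endpoints $s_i\downarrow0$ and $\sum_iis_i^2=\infty$. Then $0\in K^{[j+1]}$. Indeed, for each $n$, Fatou's lemma gives
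\[
\liminf_{n'\to\infty}\En(\{s_n,\dots,s_{n'}\})\geq\sum_iis_{n+i-1}^2=\infty .
\]
So the cells can be grouped into infinitely many consecutive $(j+1)$-cells.

If $\sum_n nt_n^2=\infty$, apply (b) to the $1$-cells $[t_{n+1},t_n]$. If the sum is finite, then $\sum_iit_{n+i-1}^2<1$ for large $n$, and by (a) there is no $2$-cell in $[0,t_n]$. This proves 2.

For 3, let $u$ run through the sufficiently small powers of $2$. By regularity, the gaps that meet $[u,2u]$ are comparable to a number $h_1(u)\leq1$, and their number is comparable to $u/h_1(u)$. Put $h_{j+1}=\sqrt{h_j}$. Then \eqref{series} is equivalent to
\begin{equation}\label{dy}
\sum_u\big(u^2/h_{k-1}(u)\big)^2<\infty .
\end{equation}
We claim that there are $c_j,C_j>0$ with two properties. Every $j$-cell in $[u,2u]$ has length at least $c_jh_j(u)$, and every subinterval of $[u,2u]$ of length $C_jh_j(u)$ contains a $j$-cell.

This is clear for $j=1$. If a $(j+1)$-cell $J\subset[u,2u]$ is formed from $m$ cells, then $m\leq|J|/(c_jh_j)$, and $m|J|\geq1$ by \eqref{en}. Hence $|J|^2\geq c_jh_j$. Conversely, divide an interval of length $\ell=C_{j+1}h_{j+1}$ into $m=\lfloor\ell/(C_jh_j)\rfloor$ equal parts and choose a $j$-cell in each. If $C_{j+1}$ is large, so is $m$, and the left endpoints have energy at least $cm^2\ell^2\geq c'C_{j+1}^4/C_j^2\geq1$. The claim follows.

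If a decreasing sequence $(s_i)$ has $n(u)$ points in $(u,2u]$, then
\[
\sum_iis_i^2\asymp\sum_{i,i'}(s_i\wedge s_{i'})^2\asymp\sum_{u\leq u'}\frac{u}{u'}\,\big(un(u)\big)\big(u'n(u')\big)\asymp\sum_u\big(un(u)\big)^2 .
\]
By the claim, the left endpoints of non-overlapping $(k-1)$-cells always satisfy $n(u)\leq1+Cu/h_{k-1}(u)$. The cells can also be chosen so that $n(u)\geq cu/h_{k-1}(u)-2$. If \eqref{dy} holds, then (a) shows that a small neighbourhood of $0$ contains no $k$-cell. If \eqref{dy} fails, then (b) gives $0\in K^{[k]}$.
\fproof

\begin{coro}
Assume (A1), (A2), $T\geq r$ and $k\geq2$. Let $t_n=n^{-\alpha}(\ln n)^{-\beta}$ for large $n$, where $\alpha>0$ and $\beta\in\mathbb R$. The market is viable if and only if
\[
\alpha>\frac1{2^{k-1}-1},\qquad\text{or}\qquad\alpha=\frac1{2^{k-1}-1}\ \text{ and }\ \beta>\frac1{4-2^{3-k}} .
\]
\end{coro}
\dproof
The sequence is regular, with $g_n\asymp t_n/n$. Putting $\theta=2^{3-k}$, condition \eqref{series} becomes $\sum_nn^{\theta-1}t_n^{4-\theta}<\infty$. Finally, $\theta/(4-\theta)=1/(2^{k-1}-1)$.
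\fproof

\section{The linear financial market with delay}
With constant coefficients $b_0$ and $\sigma_0>0$ and the portfolio $\pi\equiv1$, the market equation of \cite[Section 7]{DO} reads
\begin{equation}\label{lin}
\begin{cases}
dS(t)=S(t-r)1_{\{t<\tau_0\}}[b_0\,dt+\sigma_0\,dB(t)], & t\geq0,\\
S(t)=\xi(t), & -r\leq t\leq0,
\end{cases}
\end{equation}
where $\tau_0=\inf\{t>0:S(t)=0\}$. We take $\xi$ continuous and positive. In \cite{DO}, the Jacod condition is what makes the insider's equation well defined. Although \eqref{lin} does not satisfy (A1), we can decide by localisation when this condition holds.

\begin{theorem}
Let $T\geq r$, let $K\subset(T,\infty)$ be compact, and let $Z=(S(t))_{t\in K}$ with $S$ given by \eqref{lin}. Then $Z$ satisfies the Jacod condition on $[0,T]$ if and only if \eqref{crit} holds. In particular, $\I(\F_T;Z)=\infty$ when \eqref{crit} fails.
\end{theorem}
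\dproof
For large integers $R$, choose coefficients that satisfy (A1) and agree with $b_0y$ and $\sigma_0y$ on $\Delta_R=[1/R,R]$. The corresponding solution $X_R$ of \eqref{sdde} equals $S$ until it leaves $\Delta_R$.

Given $\F_{t'}$, on the event $\{\tau_0>t'\}$, the unabsorbed solution on $[t',t'+r]$ is a nondegenerate time change of Brownian motion with bounded drift. It follows that, for each $t>0$, we have $P(\tau_0=t)=0$ and $P(\tau_0>t)>0$, and $S(t)$ has no atoms in $(0,\infty)$.

Suppose that \eqref{crit} holds. Then $K$ is countable, so $\tau_0\notin K$ a.s. Since $K$ is compact, there is a.s.\ a rational $q<\tau_0$ with $K\cap(q,\tau_0]=\emptyset$. Thus $Z$ a.s.\ coincides with at least one of the countably many variables
\[
Z^{R,q}=\big(X_R(t)1_{\{t\leq q\}}\big)_{t\in K}.
\]
Each of them satisfies the Jacod condition by Theorem \ref{suff}. Let $\eta$ be a mixture of their laws with positive weights. Then the law of $(B|_{[0,T]},Z)$ is absolutely continuous with respect to the product of Wiener measure and $\eta$.

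Suppose that \eqref{crit} fails. As in the proof of Theorem \ref{main}, there is $t^*\in K^{[k]}$ with $s^*=t^*-kr\in(0,T]$. For large $R$, the process $S$ stays in $\Delta_R$ up to time $\max K$ with positive probability. Apply Theorem \ref{rec} to $X_R$ and $\Delta_R$. It gives a function $\psi$ such that $\{S(s^*)=\psi(Z)>0\}$ has positive probability. This event is null for the product of the marginals, so the Jacod condition fails.
\fproof

For \eqref{lin} we have not proved that \eqref{crit} makes the mutual information finite, because the constants of Section 4 degenerate as the price approaches zero.

\end{document}
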